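# COMPLEXITY BARRIERS FOR CONVEX UPPER APPROXIMATION AND CURVILINEAR DESCENT IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a sequential upper approximation method can be when its approximating functions are chosen with full knowledge of the problem. The target is an $\varepsilon$-critical point that is no worse than the starting point in any objective. For $\rho$-weakly convex $C^1$ objectives on a closed convex set, with initial gap $\Delta$, the optimal worst-case number of steps along common descent directions is exactly $\lceil \rho\Delta/(2\varepsilon^2)\rceil$. The lower bound holds for two quadratics on a half-plane and covers every choice of convex approximating functions. Our main theorem concerns curved steps. Suppose that each step follows a path that crosses every hyperplane at most $q$ times, and on which no objective exceeds its value at the start of the step. For fixed $q$ and fixed odd $m$, we show that $\Omega(\varepsilon^{-2+4/(m+3)})$ steps can be necessary for $m$ concave quadratics on a polytope whose dimension grows with $1/\varepsilon$. With logarithmically many objectives, the optimal number of steps is $\rho\Delta/(q^2\varepsilon^2)$ up to a squared logarithmic factor. We also find the best local linear rate of monotone descent-direction methods at a nondegenerate Pareto point of an unconstrained problem.

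**Keywords.** Curvilinear descent; Lower complexity bounds; Multiobjective minimization; Successive upper approximation methods.

**2020 Mathematics Subject Classification.** 90C29, 90C60, 65K05.

## 1. Introduction

A descent method for multiobjective programming (MOP) improves all the objectives of a given point together, until no common improvement is possible to first order. Its cost is measured by the number of steps needed to bring a criticality measure below a tolerance $\varepsilon$.

Most such methods move along a direction that is downhill for every objective. Examples are the steepest descent method [8], Newton's method [7], conjugate gradient methods [11], and their nonmonotone variants [15]. Fliege et al. [9] bound the cost of steepest descent by $O(\varepsilon^{-2})$. Calderón et al. [3] and Gonçalves et al. [10] obtain $O(\varepsilon^{-3/2})$ from regularized second-order models, which are nonconvex in general. For one unconstrained objective this improvement is compatible with descent directions, since the cubic Newton step of Nesterov and Polyak [16] never points uphill.

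Another family replaces the data by simpler upper bounds. It goes back to Marks and Wright [13] and was developed in [1, 17]; complexity upper bounds for convex approximations are given by Wang et al. [20]. Fadil, Ghazi and Roubi [6] extend this approach to MOP. They prove that cluster points satisfy KKT-type conditions under a minimax hypothesis, which holds for convex approximations. Their framework leaves the approximating functions almost free. This raises the question studied here: how much can be gained by choosing them well, possibly after a nonlinear change of variables?

We give three answers.

1. For straight steps, we determine the exact worst-case complexity on weakly convex problems (Theorem 4.1). The proximal approximations of [6, Example 3.1] turn out to be optimal among all convex approximations, up to a factor of four.
2. For descent along paths of bounded order, the exponent tends to $2$ as the number of objectives grows, even for concave quadratics on high-dimensional polytopes (Theorem 5.1). Seven objectives already force $\Omega(\varepsilon^{-8/5})$ steps, which is slower than cubic regularization. When the number of objectives is unrestricted, paths of order $q$ gain a factor $q^2$ and no more, up to logarithms (Corollary 5.1).
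3. Near a nondegenerate Pareto point of an unconstrained problem, the best rate of monotone descent-direction methods is $\max\{0,1-2/\kappa\}$, where $\kappa$ is an explicit ratio of curvatures (Theorem 6.1).

The usual lower bounds concern particular algorithms [5] or limit the information available [4]. See also [18] for MOP and [21] for constrained problems with higher-order smoothness. Our bounds limit neither information nor computation, and depend only on the geometry of the steps. The closest work of this kind that we know is that of Bach et al. [2], who use a parabola and a quadratic objective to make the active-set method slow under every pivot rule. Our planar example uses similar geometry. The multiscale construction behind the main theorem is, to our knowledge, new. The local result is related to the Maratos effect [12] and to the linear rates of particular sequential convex schemes [14].

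Section 2 defines the classes of steps, and Section 3 gives upper bounds. Straight steps are treated in Section 4 and curved steps in Section 5. Section 6 contains the local analysis.

## 2. Descent Sequences for MOP

We study the problem

$$\inf_{x\in C}\,[f(x):=(f_1(x),\dots,f_m(x))],\tag{P}$$

where $C\subset\mathbb R^n$ is nonempty, closed and convex, and each $f_i$, $i\in I:=\{1,\dots,m\}$, is continuously differentiable. We omit the additional inequality constraints of [6], since the lower bounds hold without them. Norms are Euclidean, $\Sigma_m$ is the unit simplex, $N_C$ is the normal cone, and $a_\pm:=\max\{\pm a,0\}$.

The improvement function and the criticality measure are

$$F_y(x):=\max_{i\in I}\{f_i(x)-f_i(y)\},\qquad \omega(x):=\min_{\lambda\in\Sigma_m,\ \nu\in N_C(x)}\Big\|\sum_{i\in I}\lambda_i\nabla f_i(x)+\nu\Big\|.$$

Thus $\omega(x)=0$ is the optimality condition of [6, Theorem 4.1]. The *gap* of a starting point $x^0\in C$ is $-\inf_C F_{x^0}$. An *$\varepsilon$-solution* is a point $x\in C$ with $F_{x^0}(x)\le0$ and $\omega(x)\le\varepsilon$.

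For $\rho,\Delta>0$, let $\mathcal P(\rho,\Delta)$ be the class of problems with a starting point, for all $n$ and $m$, such that every $f_i+\frac\rho2\|\cdot\|^2$ is convex and the gap is at most $\Delta$.

We use two standard facts. If $v\ne0$ is a feasible direction at $x$ and $\langle\nabla f_i(x),v\rangle\le-a$ for all $i$, then

$$\omega(x)\ge a/\|v\|.\tag{2.1}$$

If $\chi$ is a finite convex function and $z$ is a local minimum of $F_y+\chi$ on $C$, then the first-order optimality condition gives

$$\omega(z)\le\max\{\|w\|\mid w\in\partial\chi(z)\}.\tag{2.2}$$

**Definition 2.1.** The *ascent* of a sequence $\{x^k\}\subset C$ is

$$\sum_k\max_{i\in I}\,\langle\nabla f_i(x^k),x^{k+1}-x^k\rangle_+ .$$

Every method that moves along common descent directions has zero ascent, whatever its step sizes.

**Definition 2.2.** A continuous path has *order at most $q$* if no affine function takes $q+2$ nonzero values of alternating signs at successive points of the path. A sequence $\{x^k\}$ is a *descent sequence of order $q$* if each $x^k$ is joined to $x^{k+1}$ by a path of order at most $q$ contained in $\{x\in C\mid F_{x^k}(x)\le0\}$.

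Polynomial arcs of degree $q$ and polygonal lines with $q$ segments have order at most $q$. The objectives need not be monotone along the path. A path of order one traces the segment between its endpoints, by strict separation. Hence descent sequences of order one have zero ascent.

The method of [6] uses functions $\mathscr U_i$ that satisfy, among other conditions,

(A1) $\mathscr U_i(y,y)=0$;

(A2) $\mathscr U_i(x,y)\ge f_i(x)-f_i(y)$ for all $x\in C$.

It takes for $x^{k+1}$ a minimum over $C$ of $\mathscr U_k:=\max_i\mathscr U_i(\cdot,x^k)$. The next result also allows inexact minimization.

**Proposition 2.1.** *Assume (A1), (A2) and $\mathscr U_k(x^{k+1})\le0$ for all $k$.*

*(1) If every $\mathscr U_k$ is quasiconvex on $C$, in particular if the approximating functions are convex, then $\{x^k\}$ is a descent sequence of order one.*

*(2) Suppose that, for each $k$, there are a convex set $Y_k$ of any finite dimension and a polynomial map $\Phi_k:Y_k\to C$ of degree at most $q$, such that $x^k,x^{k+1}\in\Phi_k(Y_k)$ and $\mathscr U_k\circ\Phi_k$ is quasiconvex. Then $\{x^k\}$ is a descent sequence of order $q$.*

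*Proof.* Item 1 is Item 2 for the identity map. For Item 2, join preimages of $x^k$ and $x^{k+1}$ by a segment. The function $\mathscr U_k\circ\Phi_k$ is nonpositive at both ends, hence on the segment. The image of the segment is a polynomial arc of degree at most $q$ on which $F_{x^k}\le\mathscr U_k\le0$. □

Two known choices will serve as benchmarks. We include the short estimates in our notation.

**Example 2.1.** For a problem in $\mathcal P(\rho,\Delta)$, take the convex functions

$$\mathscr U_i(x,y):=f_i(x)-f_i(y)+\tfrac\rho2\|x-y\|^2$$

of [6, Example 3.1]. A step $d$ lowers every objective by at least $\frac\rho2\|d\|^2$, and $\omega(x^{k+1})\le\rho\|d\|$ by (2.2). An $\varepsilon$-solution is therefore reached within $\lceil2\rho\Delta/\varepsilon^2\rceil$ steps.

**Example 2.2.** Suppose that the Hessians are $L_2$-Lipschitz, with $L_2>0$, and that the gap is at most $\Delta$. Following [3, 16], take

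$$\mathscr U_i(y+d,y):=\langle\nabla f_i(y),d\rangle+\tfrac12\langle\nabla^2f_i(y)d,d\rangle+\tfrac{L_2}3\|d\|^3 .$$

By Taylor's formula, a step $d$ lowers every objective by at least $\frac{L_2}6\|d\|^3$. The optimality condition of the subproblem gives $\omega(x^{k+1})\le\frac32L_2\|d\|^2$. Hence $\lceil12\sqrt{L_2}\,\Delta\,\varepsilon^{-3/2}\rceil$ steps suffice, for all $n$, $m$ and $C$. These approximating functions are nonconvex in general.

## 3. Upper Bounds for MOP

The results of this section assert that short sequences exist. They do not address the cost of computing a step.

**Lemma 3.1.** *Let $y\in C$ and $r,\varepsilon>0$. There is $z\in C$ such that*

$$\|z-y\|\le r,\qquad F_y(z)\le-\varepsilon\|z-y\|,$$

*and either $\|z-y\|=r$ or $\omega(z)\le\varepsilon$.*

*Proof.* Let $z$ minimize $F_y+\varepsilon\|\cdot-y\|$ over $\{x\in C\mid\|x-y\|\le r\}$. Comparison with $y$ gives the second inequality. If $\|z-y\|<r$, apply (2.2). □

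**Proposition 3.1.** *For every integer $q\ge1$, every problem in $\mathcal P(\rho,\Delta)$ has a descent sequence of order $q$ that reaches an $\varepsilon$-solution in at most*

$$\Big\lceil\frac{\rho\Delta}{q(q+1)\varepsilon^2}\Big\rceil$$

*steps.*

*Proof.* Put $y^0=x^k$. For $j=1,\dots,q$, obtain $y^j$ from $y^{j-1}$ by Lemma 3.1 with radius $r_j=2j\varepsilon/\rho$. Stop the whole construction as soon as $\omega(y^j)\le\varepsilon$. Let $x^{k+1}$ be the last point obtained.

With $r=\|y^j-y^{j-1}\|\le r_j$ and $\tau\in[0,1]$, weak convexity gives

$$f_i\big((1-\tau)y^{j-1}+\tau y^j\big)-f_i(y^{j-1})\le-\tau\varepsilon r+\tfrac\rho2\tau(1-\tau)r^2 .$$

For $j=1$ the right side is nonpositive. For $j\ge2$ it is at most

$$\frac{\rho r_j^2}8=\frac{j^2\varepsilon^2}{2\rho}\le\frac{j(j-1)\varepsilon^2}{\rho}\le f_i(y^0)-f_i(y^{j-1}).$$

The polygonal line therefore stays in $\{x\in C\mid F_{x^k}(x)\le0\}$.

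A step that is not stopped lowers every objective by at least $q(q+1)\varepsilon^2/\rho$. After the stated number of such steps we have $F_{x^0}\le-\Delta$. The current point then minimizes $F_{x^0}$, and $\omega=0$ there by (2.2). □

## 4. Exact Complexity of Descent Directions for MOP

The following theorem gives the exact trade-off between the number of steps and the ascent. The case $A=0$ is that of descent directions.

**Theorem 4.1.** *Let $\rho,\Delta,\varepsilon>0$ and $A\ge0$, and put*

$$N^*:=\Big\lceil\frac{\rho\Delta^2}{2\varepsilon^2(\Delta+A)}\Big\rceil .$$

*(1) Every problem in $\mathcal P(\rho,\Delta)$ has a sequence of ascent at most $A$ that reaches an $\varepsilon$-solution in at most $N^*$ steps.*

*(2) There is a problem in $\mathcal P(\rho,\Delta)$ with $n=m=2$ on which every sequence of ascent at most $A$ needs at least $N^*$ steps. It can be chosen quadratic on a half-plane, or $C^\infty$ and unconstrained.*

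*(3) If $L\Delta>8\varepsilon^2$, there is an unconstrained quadratic problem with $n=m=2$, gap $\Delta$ and Hessians of norm at most $L$, on which every sequence of zero ascent needs at least $L\Delta/(32\varepsilon^2)$ steps.*

*Proof.* (1) Apply Lemma 3.1 repeatedly with $r=\Delta/(\varepsilon N^*)$. As in Proposition 3.1, an $\varepsilon$-solution is reached within $N^*$ steps. Weak convexity gives, for each step $d$,

$$\langle\nabla f_i(x^k),d\rangle\le-\varepsilon\|d\|+\tfrac\rho2\|d\|^2\le\big(\tfrac\rho2r^2-\varepsilon r\big)_+ .$$

The ascent is thus at most $\big(\rho\Delta^2/(2\varepsilon^2N^*)-\Delta\big)_+\le A$.

(2) Let $e>\varepsilon$, $b>0$ and $\theta\in(0,1)$. Let $\Lambda$ be a closed interval containing $(-\infty,b]$, and let $\varphi$ be a smooth convex function with

$$\varphi(0)=0,\qquad\varphi'\le-e\ \text{ on }(-\infty,b],\qquad\min_\Lambda\varphi=-\Delta .$$

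Take $C=\Lambda\times\mathbb R$ and $x^0=0$, and for $M>0$ define

$$f_1(x):=Mx_2-\tfrac\rho2x_1^2,\qquad f_2(x):=\frac{\varphi(x_1)-(1-\theta)f_1(x)}\theta .$$

The function $f_2$ is convex, and

$$(1-\theta)f_1(x)+\theta f_2(x)=\varphi(x_1).\tag{4.1}$$

Hence $F_{x^0}(x)\ge\varphi(x_1)$, with equality for a suitable $x_2$. The gap is $\Delta$, and the problem belongs to $\mathcal P(\rho,\Delta)$.

If $F_{x^0}(x)\le0$, then $\varphi(x_1)\le0$, so $x_1\ge0$. For $0\le x_1<b$, the feasible direction $v=\big(1,(\varphi'(x_1)+\rho x_1)/M\big)$ satisfies

$$\langle\nabla f_1(x),v\rangle=\langle\nabla f_2(x),v\rangle=\varphi'(x_1)\le-e .$$

Fix $M$ so large that $\|v\|<e/\varepsilon$ for all $x_1\in[0,b]$. By (2.1), every $\varepsilon$-solution has $x_1\ge b$.

Now let a sequence with steps $d^k$ and ascent at most $A$ reach an $\varepsilon$-solution $x^N$. The Cauchy–Schwarz inequality gives

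$$f_1(x^N)=\sum_{k<N}\Big[\langle\nabla f_1(x^k),d^k\rangle-\tfrac\rho2(d_1^k)^2\Big]\le A-\frac{\rho b^2}{2N}.$$

Since $f_2(x^N)\le0$, (4.1) gives $f_1(x^N)\ge-\Delta/(1-\theta)$. Therefore

$$N\ge\frac{\rho b^2}{2\big(A+\Delta/(1-\theta)\big)}.\tag{4.2}$$

For the quadratic example, take $\varphi(s)=-es$, $b=\Delta/e$ and $\Lambda=(-\infty,b]$. For the unconstrained example, take $\Lambda=\mathbb R$ and $b<\Delta/e$, and mollify $\max\{-es,-\Delta\}$ with an even kernel of small support. In both cases $b$ can be arbitrarily close to $\Delta/\varepsilon$. For such $b$ and small $\theta$, the right side of (4.2) exceeds $N^*-1$.

(3) Use the same construction with $\rho=L/2$, $\theta=1/2$, $\Lambda=\mathbb R$ and

$$\varphi(s)=-2es+e^2s^2/\Delta,\qquad b=\Delta/(2e).$$

The Hessians have norm at most $L/2+4e^2/\Delta$, and (4.2) reads $N\ge L\Delta/(32e^2)$. Since $N$ is an integer, it suffices to take $e$ close enough to $\varepsilon$. □

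**Remark 4.1.** By Proposition 2.1, no choice of convex approximating functions guarantees fewer than $\lceil\rho\Delta/(2\varepsilon^2)\rceil$ steps on $\mathcal P(\rho,\Delta)$. Example 2.1 is within a factor of four of this bound. Item 3 shows that bounds on the second and higher derivatives do not change the exponent.

## 5. Lower Bounds for Curvilinear Descent for MOP

The quadratic problems of Section 4 are solved by one parabolic step. One might therefore expect curved steps to remove the barrier. The main result shows that, in general, they do not.

**Theorem 5.1.** *Let $q\ge1$ be an integer, let $m\ge1$ be odd, and let $L,\Delta,\varepsilon>0$ satisfy*

$$Z:=\frac{L\Delta}{2\cdot10^9\,m^3q^2\varepsilon^2}\ge16^{m+3}.$$

*There is a problem (P) with $m$ concave quadratic objectives on a polytope, with Hessians of norm $L$, gap $\Delta$ and $n\le L\Delta/\varepsilon^2$, on which every descent sequence of order $q$ needs at least*

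$$m\,Z^{(m+1)/(m+3)}$$

*steps to reach an $\varepsilon$-solution.*

The feasible set will be the convex hull of points on a winding curve. Each objective is a linear term that decreases along the curve, plus a penalty for leaving the curve. The difficulty is that a method may keep the objectives nearly constant while the linear term decreases. This stores room in the penalties, which can later be used to cut across many bends.

To prevent this, we make the penalties periodically insensitive to small deviations. The stored room is then lost, and monotonicity prevents it from being recovered quickly. Two penalties alternate at each scale, and the next scale controls the larger deviations.

### 5.1. Problem statement

Write $m=2\ell+1$ and put $K:=Z^{1/(\ell+2)}$, so that $K\ge256$. Define

$$G:=10^6qmK,\qquad S:=12qG,\qquad W_l:=10^{-4}G^2K^l\quad(0\le l\le\ell),\qquad T:=W_\ell,$$

$$s_l:=\frac{W_l}{16\sqrt K}\quad(0\le l<\ell),\qquad s_\ell:=T .$$

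These numbers satisfy

$$2G\le S\le\frac{W_0}{mK},\qquad1\le\frac{W_l^2}{s_l^2}\le256K,\qquad W_l\le s_{l+1}\quad(l<\ell).\tag{5.1}$$

Assign two indices $i\in I$ to each *level* $l<\ell$, and the remaining index to level $\ell$. To each index we attach a nondecreasing $1$-Lipschitz function $\psi_i$ on $[0,\infty)$ with $\psi_i(0)=0$:

- At level $\ell$, put $\psi_i(u)=u$.
- At level $l<\ell$, cut $[0,\infty)$ into consecutive windows of length $5W_l$. The first function has slope $1$ on the even windows and slope $0$ on the odd ones. The second has these slopes exchanged.

At every level, the functions $\psi_i$ add up to the identity.

Let $h:=T/\lceil T\rceil\le1$ and $\Gamma:=\{0,h,2h,\dots,T\}$. The Gaussian kernel is positive semidefinite [19]. Hence, for $i$ of level $l$, there are vectors $\gamma_i(u)\in\mathbb R^{|\Gamma|}$, $u\in\Gamma$, with

$$\langle\gamma_i(u),\gamma_i(u')\rangle=s_l^2\exp\Big(-\frac{(\psi_i(u)-\psi_i(u'))^2}{2s_l^2}\Big).\tag{5.2}$$

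In particular, $\|\gamma_i(u)\|=s_l$. Since $1-\exp(-a)\le a$, we also have $\|\gamma_i(u)-\gamma_i(u')\|\le|u-u'|$. Put

$$\gamma(u):=\Big(u,\ \cos\frac{\pi u}{4G},\ \gamma_1(u),\dots,\gamma_m(u)\Big),\qquad C:=\operatorname{conv}\gamma(\Gamma),\qquad x^0:=\gamma(0).$$

Write points accordingly as $x=(t,z,y_1,\dots,y_m)$, and denote the first coordinate by $t(x)$. For $i$ of level $l$, define

$$V_i(x):=s_l^2-\|y_i\|^2,\qquad f_i(x):=V_i(x)-2t(x).$$

The objectives are concave quadratics with Hessians of norm $2$. Each $V_i$ is nonnegative on $C$ and vanishes on $\gamma(\Gamma)$. Thus $f(x^0)=0$, the point $\gamma(T)$ minimizes every objective, and the gap is $2T$.

**Lemma 5.1.** *Every $x\in C\setminus\{\gamma(T)\}$ satisfies $\omega(x)\ge(m+2)^{-1/2}$.*

*Proof.* Write $x$ as a convex combination of points of $\gamma(\Gamma)$, and let $u<T$ be the smallest parameter with positive weight. Moving weight from $u$ to $u+h$ shows that $v:=\gamma(u+h)-\gamma(u)$ is a feasible direction. Moreover, $\|v\|\le h\sqrt{m+2}$.

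Put $v_i:=\gamma_i(u+h)-\gamma_i(u)$. By (5.2) and the monotonicity of $\psi_i$, we have $\langle\gamma_i(u'),v_i\rangle\ge0$ for $u'\ge u+h$. Also,

$$\langle\gamma_i(u),v_i\rangle=-\tfrac12\|v_i\|^2\ge-\tfrac12h^2 .$$

Hence $\langle y_i,v_i\rangle\ge-h^2/2$, and

$$\langle\nabla f_i(x),v\rangle=-2h-2\langle y_i,v_i\rangle\le-2h+h^2\le-h .$$

The result follows from (2.1). □

### 5.2. Confinement of the iterates

Call $x\in C$ *narrow* if $V_i(x)\le50W_l$ for every level $l$ and every index $i$ of that level.

**Lemma 5.2.** *Let $x=(t,z,y_1,\dots,y_m)$ be narrow.*

*(1) If $t=4Gj$ for an integer $j$, then $(-1)^jz>0$.*

*(2) If $i$ has level $l<\ell$ and $\psi_i$ is constant on $[t-2W_l,t+2W_l]\subset[0,\infty)$, then $V_i(x)\le25W_l$.*

*Proof.* Write $x=\mathbb E\,\gamma(\xi)$ for a random variable $\xi$ with values in $\Gamma$. Let $\xi'$ be an independent copy, and put

$$D:=|\xi-\xi'|,\qquad D_i:=|\psi_i(\xi)-\psi_i(\xi')| .$$

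For $i$ of level $l$, (5.2) gives

$$V_i(x)=s_l^2\,\mathbb E\Big[1-\exp\Big(-\frac{D_i^2}{2s_l^2}\Big)\Big].\tag{5.3}$$

The variables $D_i$ of one level add up to $D$, so in each outcome one of them is at least $D/2$. Using $1-\exp(-a)\ge a/2$ on $[0,1]$, we obtain

$$\mathbb E\big[\min\{D,s_l\}^2\big]\le16\sum_{i\text{ of level }l}V_i(x)\le1600W_l .\tag{5.4}$$

By Markov's inequality,

$$\mathbb P(D>r)\le\frac{1600W_l}{\min\{r,s_l\}^2}\qquad\text{for all }r>0\text{ and }0\le l\le\ell.\tag{5.5}$$

We estimate $\mathbb ED=\int_0^T\mathbb P(D>r)\,dr$ in pieces. By (5.4) and the Cauchy–Schwarz inequality, the integral over $[0,s_0]$ is

$$\mathbb E\min\{D,s_0\}\le40\sqrt{W_0}=0.4\,G .$$

By (5.5) and (5.1), the integral over $[s_0,W_0]$ is at most $1600\cdot256K$. For $1\le l\le\ell$, the integral over $[W_{l-1},W_l]$ is at most

$$1600W_l\int_{W_{l-1}}^{W_l}\big(r^{-2}+s_l^{-2}\big)\,dr\le1600\Big(\frac{W_l}{W_{l-1}}+\frac{W_l^2}{s_l^2}\Big)\le1600\cdot257K .$$

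Since $t=\mathbb E\xi'$ and $\ell+1\le m$, Jensen's inequality yields

$$\mathbb E|\xi-t|\le\mathbb ED\le0.4\,G+411200\,mK\le G.\tag{5.6}$$

(1) We have $z=\mathbb E\cos(\pi\xi/(4G))$. Thus (5.6) gives $|z-\cos(\pi t/(4G))|\le\pi/4<1$.

(2) By (5.6) and $W_l\ge2G$, we have $\mathbb P(|\xi'-t|\le W_l)\ge1/2$. Independence, together with (5.5) at level $l+1$ and $W_l\le s_{l+1}$, gives

$$\tfrac12\,\mathbb P(|\xi-t|>2W_l)\le\mathbb P(D>W_l)\le\frac{1600K}{W_l}.$$

The variable $D_i$ vanishes unless $\xi$ or $\xi'$ lies outside $[t-2W_l,t+2W_l]$. Therefore, by (5.3),

$$V_i(x)\le2s_l^2\,\mathbb P(|\xi-t|>2W_l)\le\frac{6400Ks_l^2}{W_l}=25W_l .\qquad□$$

**Lemma 5.3.** *Let $\{x^k\}$ be a descent sequence of order $q$ starting at $x^0$. Then every $x^k$ is narrow, and $t(x^{k+1})<t(x^k)+S$ for every $k$.*

*Proof.* The point $x^0$ is narrow. Suppose that $x^0,\dots,x^k$ are narrow and that $t(x^{j+1})<t(x^j)+S$ for $j<k$. We first show that

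$$x\in C,\quad F_{x^k}(x)\le0,\quad t(x)\le t(x^k)+S\quad\Longrightarrow\quad x\text{ is narrow}.\tag{5.7}$$

Such a point satisfies $f_i(x)\le f_i(x^j)$ for all $i$ and all $j\le k$. For the index of level $\ell$, this gives $V_i(x)\le2t(x)\le2W_\ell$.

Let $i$ have level $l<\ell$. We claim that some $j\le k$ satisfies

$$V_i(x^j)\le25W_l,\qquad t(x^j)\ge t(x^k)-10W_l.\tag{5.8}$$

If $t(x^k)\le10W_l$, take $j=0$. Otherwise, consider the middle fifths of the windows on which $\psi_i$ is constant. Their left endpoints are positive, are spaced by $10W_l$, and start at $2W_l$ or $7W_l$. Let $c$ be the largest one not exceeding $t(x^k)$, so that $c>t(x^k)-10W_l$.

Let $j$ be the first index with $t(x^j)\ge c$. Then $1\le j\le k$ and $t(x^j)<c+S\le c+W_l$. Thus $t(x^j)$ lies in that middle fifth, and Item 2 of Lemma 5.2 applies to $x^j$. This proves (5.8).

From $f_i(x)\le f_i(x^j)$ and (5.8), we obtain

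$$V_i(x)\le V_i(x^j)+2\big(t(x)-t(x^j)\big)\le25W_l+2(10W_l+S)\le47W_l .$$

This proves (5.7).

Now consider the path from $x^k$ to $x^{k+1}$, and suppose that its first coordinate reaches $t(x^k)+S$. Up to the first time this happens, all its points are narrow by (5.7). The interval $[t(x^k),t(x^k)+S]$ contains at least $3q\ge q+2$ consecutive multiples of $4G$, and the path first visits them in increasing order.

By Item 1 of Lemma 5.2, the coordinate $z$ has alternating signs at these visits. This contradicts the order of the path. Hence $t(x^{k+1})<t(x^k)+S$, and $x^{k+1}$ is narrow by (5.7). □

*Proof of Theorem 5.1.* Put $\varepsilon_0:=(5m)^{-1/2}$. By Lemma 5.1, the only $\varepsilon_0$-solution is $\gamma(T)$. By Lemma 5.3 and (5.1), the number of steps needed to reach it is at least

$$T/S\ge mK^{\ell+1}=mZ^{(m+1)/(m+3)} .$$

The Hessian norm $2$, the gap $2T$ and the tolerance $\varepsilon_0$ satisfy

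$$\frac{2\cdot2T}{\varepsilon_0^2}=20mT=2\cdot10^9m^3q^2K^{\ell+2}=\frac{L\Delta}{\varepsilon^2}.\tag{5.9}$$

Replace $f$ by $af(\cdot/b)$, $C$ by $bC$ and $x^0$ by $bx^0$, where $a,b>0$ are defined by $2aT=\Delta$ and $2a/b^2=L$. This preserves descent sequences and their order. It multiplies $\omega$ by $a/b$, which equals $\varepsilon/\varepsilon_0$ by (5.9). Finally, $n=2+m|\Gamma|\le20mT$. □

**Corollary 5.1.** *Put $R:=\rho\Delta/(q^2\varepsilon^2)$ and $R_0:=2\cdot10^9\cdot16^4$, and assume $R\ge R_0$. Let $N_q$ be the least number of steps within which descent sequences of order $q$ can reach an $\varepsilon$-solution of every problem in $\mathcal P(\rho,\Delta)$. Then*

$$\frac{R}{R_0(\log R)^2}\le N_q\le\lceil R\rceil .$$

*The lower bound holds already for at most $\log R$ concave quadratics on a polytope.*

*Proof.* The upper bound follows from Proposition 3.1. For the lower bound, put $Z_m:=R/(2\cdot10^9m^3)$, and let $m$ be the largest odd integer with $Z_m\ge16^{m+3}$. Then $m\le\log R$. By maximality,

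$$Z_m\le27Z_{m+2}<16^{m+7},$$

so $Z_m^{2/(m+3)}\le16^4$. Theorem 5.1 with $L=\rho$ gives $N_q\ge mZ_m/16^4=R/(R_0m^2)$. □

### 5.3. Comments on the lower bounds

- For fixed $q$ and odd $m$, the bound is $\Omega(\varepsilon^{-2+4/(m+3)})$. Consequently, for $m\ge7$, no method covered by Proposition 2.1 with bounded $q$ has the dimension-free guarantee of Example 2.2. For even $m$, repeat an objective.
- The minimax hypothesis [6, Assumption 4.1] does not cause the barrier. On the problems of Sections 4 and 5, the nonconvex choice $\mathscr U_i(x,y)=f_i(x)-f_i(y)$ satisfies it and yields a weak Pareto minimum in one step. In Section 5 this holds because the objectives share a minimum. In Section 4 it follows from (4.1), by choosing $x_2$ so that $\mathscr U_1=\mathscr U_2$.
- The gradients of the hard problems grow as $\varepsilon\to0$. None of the upper bounds above depends on their size.

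## 6. Optimal Local Rate for MOP

The preceding problems depend on $\varepsilon$. We now show that descent directions also limit the speed on a fixed problem.

Let $C=\mathbb R^n$, $m\ge2$ and $f\in C^2$. Given $\bar x$, put $H_i:=\nabla^2f_i(\bar x)$ and write $H_i[d]:=\langle H_id,d\rangle$. We use the usual nondegeneracy conditions.

**Assumption 6.1.** There is $\bar\lambda\in\Sigma_m$ with positive entries such that $\sum_i\bar\lambda_i\nabla f_i(\bar x)=0$. The vectors $\nabla f_i(\bar x)-\nabla f_m(\bar x)$, $i<m$, are linearly independent. The space $E:=\ker Df(\bar x)$ is nonzero, and $H:=\sum_i\bar\lambda_iH_i$ is positive definite on $E$.

Define

$$P(d):=\sum_{i\in I}\bar\lambda_i\,(H_i[d])_+,\qquad\kappa:=\min_{d\in E\setminus\{0\}}\frac{P(d)}{H[d]}\ge1 .$$

**Theorem 6.1.** *Let Assumption 6.1 hold.*

*(1) If $0<r<1-2/\kappa$, there are $c>0$ and a neighborhood of $\bar x$ in which every sequence with zero ascent and nonincreasing objectives satisfies $\omega(x^k)\ge c\,r^k\omega(x^0)$.*

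*(2) If $\max\{0,1-2/\kappa\}<r<1$, every neighborhood of $\bar x$ contains a descent sequence of order one with $0<\omega(x^k)=O(r^k)$.*

*Proof.* Put $u:=(f_i-f_m)_{i<m}$. Near $\bar x$, the orthogonal projector $\Pi(x)$ onto $\ker Du(x)$ is of class $C^1$, and $\Pi:=\Pi(\bar x)$ projects onto $E$. The vector

$$g(x):=\Pi(x)\sum_i\bar\lambda_i\nabla f_i(x)$$

is the point of least norm in the affine hull of the gradients. Its affine coefficients $\lambda(x)$ tend to $\bar\lambda$ as $x\to\bar x$. They are therefore positive near $\bar x$, and $\omega(x)=\|g(x)\|$ there.

The map $g$ is $C^1$, with $Dg(\bar x)=\Pi H$. As $x,y\to\bar x$, with $d=y-x$, we have

$$g(y)=g(x)+\Pi Hd+o(\|d\|),\tag{6.1}$$

$$f_i(y)-f_i(x)=\langle\nabla f_i(x),d\rangle+\tfrac12H_i[d]+o(\|d\|^2).\tag{6.2}$$

The matrix $B:=\Pi H\Pi+\mathrm{Id}-\Pi$ is positive definite. Put $|d|:=B[d]^{1/2}$ and $|g|_*:=B^{-1}[g]^{1/2}$.

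(1) Suppose that $\langle\nabla f_i(x),d\rangle\le0$ and $f_i(y)\le f_i(x)$ for all $i$. The first inequalities give

$$\lambda_i(x)\,|\langle\nabla f_i(x),d\rangle|\le|\langle g(x),d\rangle|=o(\|d\|).$$

Hence $Df(\bar x)d=o(\|d\|)$ and $d=\Pi d+o(\|d\|)$. Both sets of inequalities and (6.2) give

$$\tfrac12(H_i[d])_+\le-\langle\nabla f_i(x),d\rangle+o(\|d\|^2).$$

Summing with the weights $\lambda_i(x)$, we obtain

$$\big(\tfrac\kappa2-o(1)\big)|d|^2\le|g(x)|_*\,|d| .$$

Since $\Pi Hd=Bd+o(\|d\|)$, (6.1) now yields

$$|g(y)|_*\ge|g(x)|_*-(1+o(1))|d|\ge\big(1-\tfrac2\kappa-o(1)\big)|g(x)|_* .$$

In a small neighborhood the last factor is at least $r$. Iteration and the equivalence of norms give Item 1.

(2) Choose $v\in E$ with $H[v]=1$ and $P(v)=\kappa$. Put $\beta:=1-r<2/\kappa$ and $b_i:=-\frac12\beta^2(H_i[v])_-$. The map $(u,\Pi g)$, with values in $\mathbb R^{m-1}\times E$, has an invertible derivative at $\bar x$. It is therefore a local $C^1$ chart.

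Suppose that $x$ is near $\bar x$ and $\Pi g(x)=\sigma Bv$ with $\sigma>0$. Define $y$ by

$$\Pi g(y)=r\sigma Bv,\qquad u_i(y)=u_i(x)+\sigma^2(b_i-b_m)\quad(i<m).$$

As $x\to\bar x$, we have $d=-\beta\sigma v+o(\sigma)$. Since $g(x)=\Pi(x)g(x)$, we also have $g(x)=\sigma Bv+o(\sigma)$.

By the definition of $y$, there is $\tau$, independent of $i$, with $f_i(y)-f_i(x)=\sigma^2(b_i+\tau)$. Summing (6.2) with the weights $\lambda_i(x)$ gives

$$\tau=-\beta+\tfrac12\beta^2-\sum_i\bar\lambda_ib_i+o(1)=-\beta+\tfrac12\kappa\beta^2+o(1),$$

and the limit is negative. For $s\in[0,1]$, the error formula for linear interpolation gives, uniformly in $s$,

$$f_i(x+sd)-f_i(x)=s\sigma^2\Big(b_i+\tau-\tfrac12(1-s)\beta^2H_i[v]+o(1)\Big)\le s\sigma^2\big(\tau+o(1)\big).$$

Thus $F_x\le0$ on the segment from $x$ to $y$ when $x$ is close to $\bar x$.

Start at the point with chart coordinates $(u(\bar x),\sigma_0Bv)$ and repeat this step. Then $\sigma_k=r^k\sigma_0$, and the total displacement is $O(\sigma_0)$. For small $\sigma_0$ the sequence stays in the prescribed neighborhood, and $\omega(x^k)$ is comparable to $\sigma_k$. □

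**Example 6.1.** Let $f_1(x)=x_2-bx_1^2$ and $f_2(x)=-x_2+ax_1^2$, with $0<b<a<2b$. At every Pareto point $(0,x_2)$ we have $\kappa=a/(a-b)>2$. Consider any sequence of noncritical points with zero ascent and nonincreasing objectives that converges to such a point. By Theorem 6.1, it converges at best linearly, with ratio $2b/a-1$. This applies to every convex upper approximation method, and to every Newton or quasi-Newton method that uses common descent directions and a monotone line search.

## 7. Conclusion

We have measured what can be gained from the freedom in the sequential upper approximation method. On weakly convex problems, convex approximations cannot improve the worst-case bound of the proximal choice by more than a factor of four. When the numbers of variables and objectives are unrestricted, descent paths of order $q$ gain a factor $q^2$ and no more, up to logarithms. In that setting, a monotone method with an exponent below $2$ must take steps that cannot be joined by descent paths of bounded order, as nonconvex appro1ximations permit.

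Two questions remain open here: the exact exponent of curvilinear descent on quadratic problems with a fixed number of objectives, and whether Theorem 5.1 has an unconstrained counterpart with bounded higher derivatives.
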